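# On Graph Alignment with Anonymized Attributes: Efficient Algorithms and a Low-Degree Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attributes are known to make graph alignment computationally easier, but the known results assume that attributes carry the same labels in both graphs. We study the attributed Erdős–Rényi pair when the attributes are anonymized along with the users. The model has $n$ users, $m=n^{\Theta(1)}$ attributes, user-user and user-attribute edge probabilities $p,q=o(1)$, and constant subsampling probabilities in $(0,1)$. The effect of hiding the labels is governed by $\kappa=nmq^2$.

If $\kappa\ge n^{\Omega(1)}$, we give a polynomial-time algorithm that uses neither labels nor seeds. It aligns all users at any constant correlation, down to a factor $1+\epsilon$ from the information-theoretic limit of the labeled model.

If $\kappa\le n^{-\Omega(1)}$, $m\le n$, and $np$ is at most polylogarithmic, we prove that below Otter's threshold no polynomial of polylogarithmic degree strongly separates correlated graphs from independent ones. With labels, alignment in this regime takes polynomial time down to the same limit, provided $nmq\ge n^{\Omega(1)}$.

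## I. Introduction

In graph alignment, one observes two correlated graphs and seeks the hidden correspondence between their vertices. The problem models the de-anonymization of a social network. In its attributed version [2], users are also linked to attributes, such as the movies they have rated.

Without attributes, exact alignment of a sparse Erdős–Rényi pair is information-theoretically feasible once the intersection graph has average degree $(1+\epsilon)\log n$ [5]. At polylogarithmic degree, the known polynomial-time algorithms also need the subsampling probability to exceed $\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant [6]. Low-degree tests for correlation fail below that value [7]. Wang, Zhang, Wang and Wang [1] showed that a modest amount of attribute information removes this barrier, so that any constant correlation is enough. Later work treated vanishing correlation [3] and Gaussian features [15].

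These attributed results all take the correspondence between attributes as given. As observed in [1], this is what distinguishes the model from a correlated block model. It is also the assumption that a data curator can most easily defeat, by replacing the attribute names with random identifiers. Narayanan and Shmatikov raised this countermeasure as a question in their study of the Netflix data [4]. This leads us to ask: *do attributes remove the computational barrier because they are labeled, or merely because they are present?*

We show that the answer depends on
$$\kappa\triangleq nmq^2,$$
which is essentially the expected number of two-step paths from one attribute to the others. Suppose that the subsampling probabilities $s_\mathrm u,s_\mathrm a\in(0,1)$ are constant, $p,q=o(1)$, and $m=n^{\Theta(1)}$.

- **For large $\kappa$, labels are unnecessary.** If $\kappa\ge n^{\epsilon}$, polynomial time suffices for exact alignment whenever $nps_\mathrm u^2+mqs_\mathrm a^2\ge(1+\epsilon)\log n$. Up to the factor $1+\epsilon$, this condition is necessary even with labels.
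- **For small $\kappa$, hiding the labels restores the barrier.** If $\kappa\le n^{-\epsilon}$, $m\le n$ and $np\le(\log n)^{O(1)}$, low-degree tests fail for every $s_\mathrm u<\sqrt\alpha$. With labels, the algorithmic conclusion above needs only $nmq\ge n^\epsilon$.
- **The transition is narrow.** Let $np\le(\log n)^{O(1)}$ and $s_\mathrm u^2,s_\mathrm a^2<\alpha/2$. Low-degree tests fail if $\kappa\le n^{o(1/\log\log n)}$. Our algorithm, given quasi-polynomial time, reaches the same limit if $\kappa\ge n^{\omega(1/\log\log n)}$.

| Threshold on $s_\mathrm u$ | $\kappa\le n^{-\epsilon}$ | $\kappa\ge n^{\epsilon}$ |
|---|---|---|
| Attributes withheld [6], [7] | $\sqrt\alpha$ | $\sqrt\alpha$ |
| Attributes anonymized | $\sqrt\alpha$ | $0$ |
| Attributes public | $0$ | $0$ |

*Table I. Thresholds for $n^\epsilon\le m\le n$, $nmq\ge n^\epsilon$ and $(1+\epsilon)\log n\le nps_\mathrm u^2\le(\log n)^{O(1)}$. Above each entry, exact alignment takes polynomial time. Below it, low-degree tests fail.*

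Earlier seedless algorithms do not give the first result. Degree profiles for inhomogeneous graphs need correlation tending to one [13], and the block model algorithm of [14] needs correlation above $\sqrt\alpha$. The closest result is that of Ding and Li [8], which allows any constant correlation in Erdős–Rényi pairs of polynomial degree. In our setting the user graph may have logarithmic degree, and most users may have no attribute. The co-occurrence graph of the attributes is a union of cliques and in general is not Erdős–Rényi.

Our main algorithm counts subgraphs, an approach due to Barak et al. [9]. We take signed counts and their evaluation by color coding from [6], [10]. Counting graphs of bounded treewidth in dense instances is suggested in [7], and seeded path counts are used in [11] to pass Otter's threshold in geometric graphs. We use a large family of subdivided graphs of bounded pathwidth and prove a high-moment bound for it. The bound holds however unbalanced the two sides are, and it gives exact recovery in a single round.

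For public attributes, we adapt the disjoint-path witnesses of Mossel and Xu [12]. The converse follows [7] in excluding atypical subgraphs, and then replaces the conditional moment calculations there by a singular-value argument.

## II. Model

***Base graph generation.*** We use the model $\mathcal G(n,p,s_\mathrm u;m,q,s_\mathrm a)$ of [1], [2]. A base graph $G$ has $n$ users and $m\ge1$ attributes. Independently, each user-user pair is an edge with probability $p\le1/2$, and each user-attribute pair is an edge with probability $q\le1/2$. No edge joins two attributes.

***Edge subsampling.*** Each of $G_1$ and $G_2$ independently retains every user-user edge of $G$ with probability $s_\mathrm u$ and every user-attribute edge with probability $s_\mathrm a$. Throughout, $s_\mathrm u,s_\mathrm a\in(0,1]$ are constants. The edge correlations are
$$\rho_\mathrm u=\frac{s_\mathrm u(1-p)}{1-ps_\mathrm u}\in[s_\mathrm u/2,s_\mathrm u],\qquad \rho_\mathrm a=\frac{s_\mathrm a(1-q)}{1-qs_\mathrm a}\in[s_\mathrm a/2,s_\mathrm a].$$

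***Anonymization.*** In the *public model*, $G_2'$ is obtained by applying a uniform permutation $\Pi^*$ to the users of $G_2$. In the *anonymized model*, an independent uniform permutation $\Sigma^*$ is also applied to the attributes.

***Exact alignment.*** An algorithm receives $(G_1,G_2')$ and the model parameters. It achieves exact alignment with high probability (w.h.p.) if it outputs $\Pi^*$ with probability $1-o(1)$. When analyzing algorithms, we take the hidden permutations to be identities.

***Correlation testing.*** Let $\mathsf P$ be the law of $(G_1,G_2')$ in the anonymized model, and let $\mathsf Q$ be the product of its two marginals. A statistic $F$ *strongly separates* them if
$$\sqrt{\mathrm{Var}_\mathsf P F}+\sqrt{\mathrm{Var}_\mathsf Q F}=o(|\mathsf E_\mathsf PF-\mathsf E_\mathsf QF|).$$
It has *rank* at most $R$ if $F=\sum_{t=1}^Rf_t(G_1)g_t(G_2')$ for arbitrary real functions $f_t,g_t$.

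***Other notation.*** For a graph $K$ with $u$ users, $a$ attributes, $e_\mathrm u$ user-user edges and $e_\mathrm a$ user-attribute edges, put
$$\mu(K)=n^um^ap^{e_\mathrm u}q^{e_\mathrm a}.$$
This bounds the expected number of copies of $K$ in $G$. We write $e(K)$ for the number of edges. Logarithms are natural, and inequalities are asserted for large $n$.

## III. Main results

The first theorem uses only the user-attribute edges.

**Theorem 1.** *Consider the anonymized model with $N=\min\{n,m\}\to\infty$. Assume that*
$$\kappa\ge N^\gamma,\qquad\text{where }0<\gamma\le1\text{ and }\gamma\log\log N\to\infty .$$
*Then Algorithm ChordCount w.h.p. recovers $\Sigma^*$ if $m<n$, and $\Pi^*$ if $m\ge n$. Its running time is $(n+m)^{\exp(O(1/\gamma))}$, which is polynomial for constant $\gamma$.*

**Theorem 2.** *Let $p,q=o(1)$. Assume that, for a constant $\epsilon\in(0,1]$, we have $n^\epsilon\le m\le n^{O(1)}$ and*
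$$nps_\mathrm u^2+mqs_\mathrm a^2\ge(1+\epsilon)\log n.\tag{1}$$

*(a) In the public model, if $nmq\ge n^\epsilon$, then a polynomial-time algorithm achieves exact alignment w.h.p.*

*(b) In the anonymized model, if $\kappa\ge n^\epsilon$, then Algorithm AttrAnon achieves exact alignment w.h.p. in polynomial time. If only $\kappa\ge n^{\omega(1/\log\log n)}$, it does so in time $n^{(\log n)^{o(1)}}$.*

**Theorem 3.** *Consider the anonymized model with $p,q>0$, $s_\mathrm u,s_\mathrm a<1$ and $m\le n^{O(1)}$. Put $d=\max\{2,np,\kappa\}$, and let $D\ge\log n$ satisfy*
$$\log D\cdot\log(dD)=o(\log n).\tag{2}$$
*Assume that, for a constant $\epsilon\in(0,1]$, one of the following holds:*

*(a) $\max\{\kappa,mq\}\le n^{-\epsilon}$ and $s_\mathrm u^2<\alpha$;*

*(b) $m\ge n^\epsilon$ and $\max\{s_\mathrm u^2,s_\mathrm a^2\}<\alpha/2$.*

*Then there is a constant $C$ such that*
$$|\mathsf E_\mathsf PF-\mathsf E_\mathsf QF|\le C\left(\sqrt{\mathrm{Var}_\mathsf PF}+\sqrt{\mathrm{Var}_\mathsf QF}\right)\tag{3}$$
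*for every polynomial $F$ of degree at most $D$ in the edge indicators, and for every statistic $F$ of rank at most $\exp(D)$.*

If $d=n^{o(1/\log\log n)}$, then (2) allows $D=(\log n)^c$ for every constant $c\ge1$. If $m\le n$, then $mq\le\sqrt\kappa$, so the first condition in (a) follows from $\kappa\le n^{-2\epsilon}$. The theorems are proved in Sections V–VII.

### A. Algorithm ChordCount

We describe the algorithm so that it applies to either kind of edge. An *$(N,M,\theta,\rho)$-pair* has vertex sets $\mathcal X,\mathcal Y$ of sizes $N\le M$, which are either disjoint or equal. A *slot* is an unordered pair of distinct vertices, one from each set. The two graphs' edge indicators at a slot are Bernoulli$(\theta)$ with correlation $\rho$, independently over slots. The second graph is relabeled within $\mathcal X$ and within $\mathcal Y$. We assume
$$\theta\le\tfrac12,\qquad \rho=\Omega(1),\qquad NM\theta^2\ge N^\delta,\qquad 0<\delta\le1,\qquad \delta\log\log N\to\infty.\tag{4}$$
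Set
$$h=\Big\lceil\frac4\delta\Big\rceil,\qquad k=\big\lceil11(9/\rho)^{30h}\big\rceil,\qquad b=\Big\lfloor\frac{\delta\log N}{576\,hk\log(9/\rho)}\Big\rfloor,\qquad L=6hkb.$$

A *chord graph* is built as follows.

1. Take the path $0,1,\dots,2kb$, called the *spine*, with root $0$.
2. Split $1,\dots,2kb$ into $b$ consecutive windows of length $2k$. In each window, add a perfect matching between the first $k$ and the last $k$ vertices. These edges are the *chords*.
3. Replace each of the $3kb$ edges by a path of length $2h$.

The result is a simple bipartite graph with $L$ edges, $v=L-kb+1$ vertices and maximum degree $3$. The root is its only leaf. Call a vertex *even* or *odd* according to its distance from the root. Every odd vertex has degree $2$. Let $\mathcal H$ contain one chord graph from each isomorphism class.

An *embedding* of $H\in\mathcal H$ at $i\in\mathcal X$ is an injection sending the root to $i$, even vertices into $\mathcal X$, and odd vertices into $\mathcal Y$. The number $Z$ of such embeddings does not depend on $H$ or $i$. Let $x_e$ and $y_e$ be the two graphs' indicators at slot $e$, standardized to mean $0$ and variance $1$. For an embedding $\varphi$, let $x^\varphi$ and $y^\varphi$ be their products over the $L$ slots that $\varphi$ uses.

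- **Input:** An $(N,M,\theta,\rho)$-pair and $\delta$.
- **Step 1: Color the vertices.** For each graph, draw $\lceil900L\exp(L)\log(2M)\rceil$ independent uniform colorings with $v$ colors. Let $\omega_1(\varphi)$ be the fraction of the first graph's colorings that give the image of $\varphi$ distinct colors, divided by $v!/v^v$. Define $\omega_2$ likewise for the second graph.
- **Step 2: Count chord graphs.** For all $i,j\in\mathcal X$, compute
$$\Phi_{ij}=\frac1{|\mathcal H|}\sum_{H\in\mathcal H}\frac1{Z\,\mathrm{aut}(H)}\Big(\sum_{\varphi\text{ at }i}\omega_1(\varphi)x^\varphi\Big)\Big(\sum_{\psi\text{ at }j}\omega_2(\psi)y^\psi\Big),$$
where $\varphi,\psi$ range over embeddings of $H$, and $\mathrm{aut}(H)$ is its number of automorphisms.
- **Output:** The pairs $(i,j)$ with $\Phi_{ij}>\rho^L/2$.

**Remark 1** (Complexity of Algorithm ChordCount). There are $(k!)^b\le N$ choices of chords. An isomorphism between chord graphs is determined by the image of the spine. This image is a path from the root with two choices at each vertex of degree $3$, so it has at most $4^{kb}\le N$ candidates. Hence $\mathcal H$ and all $\mathrm{aut}(H)$ can be computed in polynomial time.

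The inner sums are evaluated by color coding [16], [17]. Place the vertices of $H$ in order along the spine, inserting each subdivided chord just after its later endpoint. At any time, at most $k+2$ placed vertices have an unplaced neighbor. For each coloring, a dynamic program records the images of these vertices and the set of colors used. The total time is $M^{O(k)}$, where $k=\exp(O(1/\delta))$.

### B. Algorithm AttrRare

This algorithm handles public attributes when the user graph is sparse and attributes are rare. Put
$$f=\lceil9/\epsilon\rceil,\qquad \ell=\max\{t\in\mathbb Z:(np)^tmq\le n^{\epsilon/3}\}.$$
A *spider* consists of a central user and $f$ paths from it that are otherwise vertex-disjoint. Each path has $\ell$ user-user edges followed by one user-attribute edge. The $f$ attributes are its *feet*.

- **Input:** $(G_1,G_2')$ with public attributes. Declare failure if some user has more than $8np$ user neighbors.
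- **Step 1: Align through spiders.** Match $i$ to $j$ if a spider centered at $i$ in $G_1$ and a spider centered at $j$ in $G_2'$ have the same feet. Declare failure if two matches conflict.
- **Step 2: Align through user neighbors.** Match an unmatched $i$ to an unmatched $j$ if three neighbors of $i$ are already matched to neighbors of $j$. Repeat while possible.
- **Output:** The resulting matching.

### C. Algorithm AttrAnon

- **Input:** $(G_1,G_2')$ from the anonymized model.
- **Step 1: Align the smaller side.** Run ChordCount on the user-attribute edges. If $m\ge n$, output the resulting user matching and stop. Otherwise use the result to relabel the attributes of $G_2'$.
- **Step 2: Align the users.** Apply the first rule that fits.
  1. If $mqs_\mathrm a^2\ge\frac\epsilon2\log n$, run Algorithm AttrRich of [1].
  2. If $np\ge n^{\epsilon/10}$, run ChordCount on the user-user edges with $\delta=\epsilon/10$.
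  3. Otherwise run AttrRare.
- **Output:** The user matching.

## IV. Discussion

### A. Comparison to the public model

We use the following result.

**Theorem 4** ([1, Theorems 1 and 2]). *In the public model with $p,q=o(1)$, exact alignment is achievable w.h.p. in polynomial time in each of these cases:*

*(i) by Algorithm AttrRich, if $mqs_\mathrm a^2=\Omega(\log n)$ and (1) holds;*

*(ii) by Algorithm AttrSparse, if $mqs_\mathrm a^2=o(\log n)$, $mq\log(1/q)=\Omega(\log n)$ and $nps_\mathrm u^2-\log n\to\infty$.*

When attributes are polynomially fewer than users, this entire region survives anonymization. No lower bound on $m$ has to be assumed.

**Corollary 1.** *If $m\le n^{1-\epsilon}$ for a constant $\epsilon>0$, then under the hypotheses of either case of Theorem 4, exact alignment is achievable w.h.p. in polynomial time in the anonymized model.*

*Proof.* Both cases give $mq\log(1/q)=\Omega(\log n)$. Since $m\le n$, this forces $q\ge n^{-2}$ and hence $mq=\Omega(1)$. Therefore $m\to\infty$ and $\kappa=(mq)^2n/m\ge m^{\epsilon/2}$. Apply Theorem 1 and then Theorem 4. ∎

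The restriction on $m$ matters. The featured example in [1] has $np=\Theta(\log n)$ and $mqs_\mathrm a^2=0.1\log n$, so $\kappa=\Theta(n\log^2n/m)$. If $m=\Theta(n)$ and $s_\mathrm u^2,s_\mathrm a^2<\alpha/2$, then Theorem 3(b) applies to the anonymized model, although AttrRich solves the public model under (1).

Exact alignment w.h.p. is impossible in the public model if $nps_\mathrm u^2+mqs_\mathrm a^2\le\log n-\omega(1)$ [2]. Hiding labels cannot help, so (1) is optimal up to the factor $1+\epsilon$ in both parts of Theorem 2. Part (a) also enlarges the known region for public attributes. For polynomial $m$, the results of [1] need $mq=\Omega(1)$, and those of [3] need $mq\cdot np\to\infty$. Part (a) allows $mq=n^{-1+\epsilon}$.

### B. Comparison to alignment without attributes

Let $p=o(1)$ and $nps_\mathrm u^2\ge(1+\epsilon)\log n$. The user graph alone then determines $\Pi^*$ w.h.p. [5], and it yields $\Pi^*$ in polynomial time if $s_\mathrm u^2>\alpha$ [6]. Together with Theorems 2 and 3(a), this gives the last two rows of Table I.

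Testing is relevant to alignment for the usual reason. Suppose that $np\to\infty$ and $np=n^{o(1)}$. Under $\mathsf P$, the true permutation w.h.p. preserves $\omega(n)$ user-user edges. Under $\mathsf Q$, a given permutation preserves $2n$ of them with probability at most $n^{-(2-o(1))n}$, so w.h.p. none does. An efficient alignment algorithm would therefore give an efficient test. As in [7], Theorem 3 is evidence of hardness, and it is not a lower bound against all polynomial-time algorithms.

With $\mathcal X=\mathcal Y$ and constant $\delta$, our analysis of ChordCount gives another proof of the theorem of Ding and Li [8]. As in their result, the exponent in the running time grows as the correlation decreases. We do not determine the exact threshold in $(s_\mathrm u,s_\mathrm a)$ inside the window $\kappa=n^{o(1)}$.

### C. Specialization to the bipartite alignment

For $p=0$, the data are two correlated binary tables, and the anonymized model shuffles both rows and columns. With known columns, maximum likelihood alignment is a linear assignment problem. Under the hypotheses of Theorem 1 with constant $\gamma$, we either recover the rows directly, or recover the columns and then solve that assignment problem. In polynomial time, this comes within $o(1)$ of the optimal success probability with known columns. Constant $q\le1/2$ is allowed here.

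## V. Proof of Theorem 1

We prove the following statement.

**Proposition 1.** *Under (4), Algorithm ChordCount recovers the correspondence on $\mathcal X$ w.h.p.*

Theorem 1 follows by taking $\mathcal X$ to be the smaller side (the users if $m=n$), $\theta=qs_\mathrm a$, $\rho=\rho_\mathrm a$ and $\delta=\gamma/2$.

Let $r=2\lceil150/\delta\rceil$ and $T=2rL$. By (4), we have $h,r=o(\log\log N)$, $k=(\log N)^{o(1)}$ and $b\to\infty$. Consequently
$$N^{(1-o(1))\delta/96}\le(9/\rho)^L\le N^{\delta/96},\qquad T\le\log^2N.\tag{5}$$

**Step 1 error event.** Let $\mathcal E_1$ be the event that some weight $\omega_1(\varphi)$ or $\omega_2(\psi)$ lies outside $[0.9,1.1]$. A weight depends only on the image set, and there are at most $(2M)^L$ such sets. Since $v!/v^v\ge\exp(-L)$, the Chernoff bound gives failure probability at most $2(2M)^{-3L}$ for each set and each graph. Thus $\mathsf P(\mathcal E_1)=o(1)$. From now on, fix colorings for which $\mathcal E_1$ does not occur.

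The expectation $\mathsf E[x^\varphi y^\psi]$ equals $\rho^L$ if $\varphi$ and $\psi$ use the same slots, and is zero otherwise. Because the root is the only leaf, equal slot sets force $i=j$. When $i=j$, there are $Z\,\mathrm{aut}(H)$ such pairs of embeddings. Therefore
$$\mathsf E\Phi_{ii}\ge0.81\rho^L,\qquad \mathsf E\Phi_{ij}=0\quad(i\ne j).$$

**Step 2 error event.** Let $\mathcal E_2$ be the event that $|\Phi_{ij}-\mathsf E\Phi_{ij}|>\rho^L/4$ for some $i,j$. Outside $\mathcal E_2$, the output is correct.

For a subgraph $K$ of a chord graph, let $v_0(K)$ and $v_1(K)$ count its even and odd vertices other than the root. Put
$$|K|=v_0(K)+v_1(K),\qquad \nu(K)=N^{v_0(K)}M^{v_1(K)}\theta^{e(K)}.$$

**Lemma 1.** *We have $|\mathcal H|\ge N^{\delta/24}$. Every subgraph $K$ of a chord graph satisfies $\nu(K)\ge N^{\delta|K|/4}$.*

**Lemma 2.** *For all $i,j\in\mathcal X$,*
$$\mathsf E(\Phi_{ij}-\mathsf E\Phi_{ij})^r\le2\big(5rT^2\,9^LN^{-\delta/48}\big)^r.$$

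Since $r$ is even, Markov's inequality, Lemma 2 and (5) give
$$\mathsf P(\mathcal E_2)\le2N^2(20rT^2)^rN^{-\delta r/96}\le N^{-1+o(1)}.$$
This proves Proposition 1. The running time was bounded in Remark 1. ∎

## VI. Proof of Theorem 2

For part (a), run Step 2 of AttrAnon. Rule 1 succeeds by Theorem 4(i). Rule 2 succeeds by Proposition 1, since $(nps_\mathrm u)^2\ge n^{\epsilon/10}$. It remains to analyze AttrRare when
$$\lambda\triangleq nps_\mathrm u^2\ge(1+\epsilon/2)\log n,\qquad np<n^{\epsilon/10},\qquad n^{\epsilon-1}\le mq=O(\log n).$$
The definition of $\ell$ then gives
$$3\le\ell\le\frac{\log n}{\log\log n},\qquad (np)^\ell\le n^{1-2\epsilon/3},\qquad (np)^{\ell-1}mq\ge n^{2\epsilon/15}.\tag{6}$$
The degree check passes w.h.p. by the Chernoff bound. Each user then starts at most $(8np)^\ell\le n$ user paths of length $\ell$, so all spiders can be listed in polynomial time.

Let $G_\cap=G_1\cap G_2$, and define the following error events.

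- $\mathcal E_3$: the graph $G$ contains two spiders with the same feet and different centers.
- $\mathcal E_4$: more than $\epsilon n/8$ users are not the center of any spider in $G_\cap$.
- $\mathcal E_5$: two distinct users have three common user neighbors in $G$.
- $\mathcal E_6$: there is a nonempty set $U$ of at most $\epsilon n/8$ users, each of which has at most two user neighbors outside $U$ in $G_\cap$.

**Lemma 3.** $\mathsf P(\mathcal E_3)=o(1)$.

**Lemma 4.** $\mathsf P(\mathcal E_4)=o(1)$.

**Lemma 5.** $\mathsf P(\mathcal E_5\cup\mathcal E_6)=o(1)$.

Outside $\mathcal E_3\cup\mathcal E_4$, Step 1 of AttrRare makes no error and leaves at most $\epsilon n/8$ users unmatched. Outside $\mathcal E_5$, induction shows that Step 2 makes no error. Outside $\mathcal E_6$, it cannot stop while a user remains unmatched. This proves (a).

For part (b), apply Theorem 1 with $\gamma=\min\{1,\log\kappa/\log n\}$. If $m\ge n$, this already recovers $\Pi^*$. Otherwise the relabeled input w.h.p. equals the corresponding public instance. Since $nmq=\sqrt{nm\kappa}\ge n^\epsilon$, part (a) completes the proof. ∎

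## VII. Proof of Theorem 3

A polynomial of degree at most $D$ has rank at most $(n+m)^{2D}\le\exp(D^3)$, as one sees by grouping its terms according to their monomial in $G_1$. After subtracting a constant, we may therefore assume that $\mathsf E_\mathsf QF=0$ and that $F$ has rank at most $R=\lfloor\exp(D^3)\rfloor+1$. Put $D_1=D^4$.

A *shape* is an isomorphism class of attributed graphs without isolated vertices that fit on the given vertex sets. Isomorphisms send users to users and attributes to attributes, and the empty shape is included. Give a shape $H$ the weight
$$w(H)=\rho_\mathrm u^{2e_\mathrm u(H)}\rho_\mathrm a^{2e_\mathrm a(H)}.$$

We work in $L^2$ of the law of $G_1$. For an edge set $S$, let $\chi_S$ be the product of its standardized edge indicators. These functions form an orthonormal basis. If $H$ has $n_H$ copies, put $\phi_H=n_H^{-1/2}\sum_{S\cong H}\chi_S$.

Averaging over both hidden permutations shows that $\mathsf E_\mathsf P[\chi_S(G_1)\chi_{S'}(G_2')]$ equals $\sqrt{w(H)}/n_H$ if $S$ and $S'$ have the same shape $H$, and is zero otherwise. Hence
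$$\mathsf E_\mathsf P[f(G_1)g(G_2')]=\langle f,\mathcal Tg\rangle,\qquad \mathcal Tg=\sum_H\sqrt{w(H)}\,\langle\phi_H,g\rangle\,\phi_H.$$

Let $\mathcal A$ be the set of graphs that contain no shape $K$ with
$$1\le e(K)\le D_1\qquad\text{and}\qquad\mu(K)<(4D_1)^{-3e(K)}.$$
There are at most $(4e)^{2e}$ shapes with $e$ edges. A union bound gives
$$\mathsf P(G_1\notin\mathcal A)\le\sum_{e\ge1}(4D_1)^{-e}=o(1),$$
and the same holds for $G_2'$.

Let $\mathcal F$ be the set of shapes that occur as a subgraph of some member of $\mathcal A$. List their weights as $w_1\ge w_2\ge\cdots$, followed by zeros. Write $1_\mathcal A$ both for the indicator and for multiplication by it.

**Lemma 6.** *The $j$th singular value of $\mathcal T1_\mathcal A$ is at most $\sqrt{w_j}$.*

For a connected shape $H$, let $a(H)$ be its number of attributes and $c(H)=e(H)-|V(H)|+1$ its cycle rank. Put $t(H)=a(H)+c(H)$ in case (a), and $t(H)=c(H)$ in case (b).

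**Lemma 7.** *There is a sequence $\eta_n\to0$ such that every connected $H\in\mathcal F$ with $1\le e(H)\le D_1$ satisfies*
$$t(H)\le\frac2\epsilon+\frac{\eta_n\,e(H)}{\log D_1}.$$

**Lemma 8.** $\sum_{H\in\mathcal F:\,e(H)\le D_1}w(H)=O(1)$.

Let $s=\max\{s_\mathrm u,s_\mathrm a\}<1$. By Lemma 8,
$$\sum_{j\le R}w_j\le O(1)+Rs^{2D_1}=O(1).$$
Let $\mathcal B$ be the event that both graphs lie in $\mathcal A$. Regard $F$ as the kernel of an operator, which has rank at most $R$ and Hilbert–Schmidt norm $\sqrt{\mathrm{Var}_\mathsf QF}$. Its Hilbert–Schmidt inner product with $1_\mathcal A\mathcal T1_\mathcal A$ is $\mathsf E_\mathsf P[F1_\mathcal B]$. Von Neumann's trace inequality, Cauchy–Schwarz and Lemma 6 give
$$|\mathsf E_\mathsf P[F1_\mathcal B]|\le\Big(\sum_{j\le R}w_j\Big)^{1/2}\sqrt{\mathrm{Var}_\mathsf QF}.$$
Finally,
$$\mathsf P(\mathcal B)\,|\mathsf E_\mathsf PF|\le|\mathsf E_\mathsf P[F1_\mathcal B]|+\sqrt{\mathrm{Var}_\mathsf PF}.$$
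Since $\mathsf P(\mathcal B)\to1$, this proves (3). ∎

## VIII. Proof of Lemmas

### A. Proof of Lemma 1

A chord graph together with its spine determines the choice of chords. By Remark 1, each isomorphism class therefore arises from at most $4^{kb}$ choices. Using (5),
$$|\mathcal H|\ge(k!/4^k)^b\ge(k/11)^{kb}\ge(9/\rho)^{5L}\ge N^{\delta/24}.$$

Now let $K$ have $z$ odd vertices of degree $2$ and $z'$ odd vertices of smaller degree. Charge each edge to its odd endpoint. A vertex of the first kind contributes $M\theta^2\ge N^{\delta-1}$ to $\nu(K)$. One of the second kind contributes at least $M\theta\ge\sqrt{NM\theta^2}\ge N^{\delta/2}$. With $v_0=v_0(K)$, this gives
$$\log_N\nu(K)\ge v_0-(1-\delta)z+\delta z'/2.\tag{7}$$

Consider one subdivided edge. It has $h$ odd vertices and $h-1$ interior even vertices. If all its odd vertices have degree $2$ in $K$, then $K$ contains all $h-1$ interior even vertices. Otherwise, fix an odd vertex that does not have degree $2$ in $K$. Map each odd vertex that does to its neighbor in the direction of the fixed one. This is an injection into the interior even vertices belonging to $K$.

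Summing over subdivided edges gives $v_0\ge(1-1/h)z\ge(1-\delta/4)z$. Hence
$$v_0-(1-\delta)z\ge\tfrac\delta4v_0+\big[(1-\tfrac\delta4)^2-(1-\delta)\big]z\ge\tfrac\delta4(v_0+z).$$
Substituting into (7) proves the lemma. ∎

### B. Proof of Lemma 2

Expand the $r$th power. A term is indexed by $H_1,\dots,H_r\in\mathcal H$ and by embeddings $\varphi_u$ at $i$ and $\psi_u$ at $j$ of each $H_u$. We call these $2r$ embeddings *copies*. Apart from weights and normalization, the term equals
$$\mathsf E\prod_{u=1}^r\big(x^{\varphi_u}y^{\psi_u}-\mathsf E[x^{\varphi_u}y^{\psi_u}]\big).\tag{8}$$
By independence over slots, (8) vanishes unless both of the following hold.

- **(C1)** Every used slot is used by at least two copies.
- **(C2)** For each $u$, one of $\varphi_u,\psi_u$ shares a slot with a copy of another index.

We consider only such terms. Let $t_e\ge2$ be the number of copies using slot $e$. Since $|x_e|,|y_e|\le\theta^{-1/2}$ and both have variance $1$, every mixed moment of order $t\ge2$ is at most $\theta^{1-t/2}$ in absolute value. Moments of order $0$ and $1$, and the subtracted means, are at most $1$ in absolute value. Expanding the product therefore bounds (8) in absolute value by $2^r\prod_e\theta^{1-t_e/2}$.

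*Contribution of one pattern.* An *occurrence* is a vertex of one of the $2r$ copies, so there are at most $T$ occurrences. For fixed $H_1,\dots,H_r$, the *pattern* of a term records which occurrences have equal images.

For an image vertex $w$, let $t_w$ count the non-root occurrences mapped to it. Let $N_w\in\{N,M\}$ be the size of its side. By (C1), $t_w\ge2$ when $w\notin\{i,j\}$. Define the *excess* of the pattern by
$$J=\sum_{w\notin\{i,j\}}(t_w-2)+\sum_{w\in\{i,j\}}t_w.$$

A pattern has at most $\prod_{w\notin\{i,j\}}N_w$ realizations. Also $Z\ge\frac12N^{v_0(H)}M^{v_1(H)}$, since $L^2=o(N)$. The weights contribute at most $1.1^{2r}$. Leaving aside the factor $|\mathcal H|^{-r}$, a pattern thus contributes at most
$$5^r\Big(\prod_{w\notin\{i,j\}}N_w^{t_w-2}\prod_{w\in\{i,j\}}N^{t_w}\prod_e\theta^{t_e-2}\Big)^{-1/2}.\tag{9}$$

Order the copies. In the $s$th copy, let $K_s$ consist of

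- the vertices whose image is $i$, is $j$, or is used by at least two earlier copies, and
- the edges whose slot is used by at least two earlier copies.

Each $K_s$ is a subgraph of a chord graph. The expression in parentheses in (9) is exactly $\prod_s\nu(K_s)$, and $\sum_s|K_s|=J$. By Lemma 1, (9) is at most
$$5^rN^{-\delta J/8}.\tag{10}$$

*Number of patterns.* Call a non-root occurrence *special* if its image $w$ lies in $\{i,j\}$ or has $t_w\ge3$. Call the other non-root occurrences *ordinary*. There are at most $3J$ special occurrences. They and their classes can be specified in at most $T^{6J}$ ways, by listing each one with a representative of its class.

Every ordinary occurrence has a unique *partner*, namely the other occurrence with the same image. If two ordinary occurrences are adjacent, then (C1) forces their partners to lie in one copy and to be adjacent there.

A chord graph without its root is connected and has maximum degree $3$. The ordinary occurrences therefore form at most $2r+6J$ connected pieces. In each piece, there are at most $T$ choices for the partner of one vertex. Along a spanning tree of the piece, there are then at most $3$ choices for each further partner. So, for fixed $H_1,\dots,H_r$, the number of patterns with excess $J$ is at most
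$$T^{12J+2r}\,9^{rL}.\tag{11}$$

*Number of tuples of chord graphs.* Suppose that $\varphi_u$ has no special occurrence. By connectivity, all its partners lie in a single other copy. Each slot of $\varphi_u$ has an ordinary endpoint, so it is used by that copy and by no third copy. Both copies have $L$ slots, and hence they have the same slot set. By (C2), the other copy is not $\psi_u$. It follows that $H_u=H_{u'}$ for some $u'\ne u$.

Thus at most $3J$ entries of $(H_1,\dots,H_r)$ are unrepeated, and the tuple has at most $\min\{r,(r+3J)/2\}$ distinct entries. By Lemma 1, the fraction of $\mathcal H^r$ with this property is at most
$$r^r|\mathcal H|^{-\max\{r-3J,0\}/2}\le r^rN^{-\delta(r-3J)/48}.\tag{12}$$

Multiplying (10), (11) and (12) and summing over $J$ gives
$$\mathsf E(\Phi_{ij}-\mathsf E\Phi_{ij})^r\le\big(5rT^2\,9^LN^{-\delta/48}\big)^r\sum_{J\ge0}\big(T^{12}N^{-\delta/16}\big)^J.$$
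By (4) and (5), the last sum is at most $2$. ∎

### C. Proof of Lemma 3

A spider $S$ has $\mu(S)=n((np)^\ell mq)^f\le n^{1+\epsilon f/3}$. Let $S$ and $S'$ have the same feet and different centers. Their intersection is a forest containing all $f$ feet.

No component of this forest contains two feet. Indeed, the path between two feet of a spider has the center as its midpoint, so a common such path would force the centers to agree. The intersection therefore has $c\ge f$ components.

Each component is a single foot, a tree of users, or a tree of users with one foot attached. Its value of $\mu$ is at least $m$, $n$ or $nmq$, respectively, and so is at least $n^\epsilon$. Hence
$$\mu(S\cup S')=\frac{\mu(S)\mu(S')}{\mu(S\cap S')}\le n^{2+2\epsilon f/3-\epsilon c}.$$

A component is a single vertex or a tree with at most $f$ leaves. It is determined by the positions of these vertices in the two spiders, which leaves at most $(f\ell+f+1)^{2f}=n^{o(1)}$ choices per component. A union bound gives
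$$\mathsf P(\mathcal E_3)\le\sum_{c\ge f}n^{2+2\epsilon f/3-(\epsilon-o(1))c}\le n^{-1+o(1)}.\qquad∎$$

### D. Proof of Lemma 4

Fix a user $i$ and put $g=\lfloor\lambda/4\rfloor$. W.h.p., $i$ has at least $f$ user neighbors in $G_\cap$. Select $f$ of them, and mark them and $i$ as used.

For each selected neighbor in turn, we build sets $B_1,\dots,B_\ell$ with $|B_t|=g^{t-1}$, where $B_1$ consists of that neighbor. Given $B_t$, expose its edges in $G_\cap$ to the unused users. Choose $B_{t+1}$ among the neighbors found, and mark it as used.

These edges have not been exposed before. By (6), only $o(n)$ users are ever used, and $p|B_t|=o(1)$. The number of neighbors found is therefore binomial with mean $(1-o(1))\lambda|B_t|$. It is smaller than $g|B_t|$ with probability at most $\exp(-\lambda/8)$. There are at most $f\ell$ such steps, so w.h.p. they all succeed.

Each final set $B_\ell$ has an attribute neighbor in $G_\cap$ different from the feet already chosen, except with probability $\exp(-g^{\ell-1}(m-f)qs_\mathrm a^2)$. This is $o(1)$, because (6) gives
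$$g^{\ell-1}mq\ge(s_\mathrm u^2/5)^\ell n^{2\epsilon/15}\to\infty.$$
Tracing back from the feet produces a spider centered at $i$. Markov's inequality, applied to the number of users without a spider, finishes the proof. ∎

### E. Proof of Lemma 5

A union bound gives $\mathsf P(\mathcal E_5)\le n^5p^6=(np)^6/n=o(1)$.

Fix $U$ with $|U|\le\epsilon n/8$. Its members have independent binomial numbers of neighbors outside $U$. Each such number is at most $2$ with probability
$$O(\lambda^2)\exp(-(1-\epsilon/8)\lambda)\le n^{-1-\epsilon/4}.$$
Therefore $\mathsf P(\mathcal E_6)\le\sum_{u\ge1}n^un^{-u(1+\epsilon/4)}=o(1)$. ∎

### F. Proof of Lemma 6

Let $X_H$ be the ordinary, uncentered number of copies of $H$ in a graph, with $X_\emptyset=1$. Expanding the centered indicators shows that $\phi_H$ is a linear combination of the $X_K$ with $K\subseteq H$. Every such $K$ has $w(K)\ge w(H)$.

Let $g$ be orthogonal to $1_\mathcal AX_K$ for each of the first $j-1$ shapes $K$ in $\mathcal F$. Then
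$$\langle1_\mathcal Ag,X_K\rangle=0\qquad\text{for every shape }K\text{ with }w(K)>w_j.$$
For $K\in\mathcal F$ this is the assumption on $g$. For $K\notin\mathcal F$ it holds because $X_K$ vanishes on $\mathcal A$.

It follows that $1_\mathcal Ag$ is orthogonal to every $\phi_H$ with $w(H)>w_j$. Hence $\|\mathcal T1_\mathcal Ag\|^2\le w_j\|g\|^2$ on a subspace of codimension at most $j-1$. The Courant–Fischer theorem gives the claim. ∎

### G. Proof of Lemma 7

Write $e=e(H)$, $a=a(H)$, $c=c(H)$ and $t=t(H)$. We may assume $t\ge2$. For any attributed graph $K$,
$$\mu(K)=(np)^{e_\mathrm u(K)}\prod_{\text{users }x}n^{1-\deg(x)/2}\prod_{\text{attributes }x}m(\sqrt n\,q)^{\deg(x)}.$$
Put $\beta=\max\{\sqrt n\,q,n^{-1/2}\}$. Since $nq^2=\kappa/m$, and $d=n^{o(1)}$ by (2), both cases of the theorem give $n^{-1}\le\beta^2\le n^{-\epsilon/2}$. The vertex factors satisfy the following bounds.

- A user of degree at least $2$ contributes at most $\beta^{\deg-2}$.
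- An attribute of degree at least $2$ contributes at most $\kappa\beta^{\deg-2}$.
- An attribute of degree $1$ contributes $\max\{\kappa,mq\}\,\beta^{-1}$.

In case (a), obtain $K$ from $H$ by repeatedly deleting user leaves. In case (b), repeatedly delete all leaves. Since $t\ge2$, the graph $K$ is connected and has an edge. Its cycle rank is still $c$, so $\sum_x(\deg_K(x)-2)=2c-2$.

In case (a), all $a$ attributes remain, and $\mu(K)\le d^en^{-\epsilon a}\beta^{2c-2}$. In case (b), $\mu(K)\le d^{e_\mathrm u(K)+a(K)}\beta^{2c-2}$. In both cases,
$$\mu(K)\le d^e\,n^{1-\epsilon t/2}.$$
On the other hand, $K$ occurs in a member of $\mathcal A$, so $\mu(K)\ge(4D_1)^{-3e}$. Comparing the two bounds proves the lemma with
$$\eta_n=\frac{2\log D_1\cdot\log(64dD_1^3)}{\epsilon\log n},$$
which tends to zero by (2). ∎

### H. Proof of Lemma 8

By Otter's theorem [18], the sum $\sum_\tau x^{e(\tau)}$ over unlabeled rooted trees converges for $0\le x<\alpha$. Fix a constant $z>1$ such that $x=zs_\mathrm u^2$ and $y=zs_\mathrm a^2$ satisfy $x<\alpha$ and $y<1$ in case (a), and $\max\{x,y\}<\alpha/2$ in case (b). Define
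$$\tilde w(H)=x^{e_\mathrm u(H)}y^{e_\mathrm a(H)}\ge z^{e(H)}w(H).$$
Deleting an edge does not decrease $\tilde w$.

We claim that, for some constant $B\ge1$, the connected shapes with $e$ edges and $t(H)=t$ have total $\tilde w$-weight at most
$$(t+1)B^{t+1}(e+1)^{2t}.\tag{13}$$
Such a shape is obtained from a spanning tree by adding $c=c(H)$ edges, in at most $(e+1)^{2c}$ ways.

In case (b), a tree with $e'$ edges has at most $2^{e'+1}$ assignments of vertex types. The total $\tilde w$-weight of all attributed trees is therefore finite, which gives (13).

In case (a), root the spanning tree at a user, and delete the parent edge of each of its $a$ attributes. What remains is one rooted tree of users and $a$ further pieces. Each further piece is an attribute joined to the roots of a multiset of rooted user trees. The total weights of the two kinds of pieces are
$$\sum_\tau x^{e(\tau)}\qquad\text{and}\qquad\prod_\tau\big(1-y\,x^{e(\tau)}\big)^{-1}.$$
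Both are finite, because $x<\alpha$ and $y<1$. Let $B$ bound them. The deleted edges can be restored in at most $(e+1)^a$ ways. Summing over the $t+1$ pairs $(a,c)$ with $a+c=t$ gives (13).

Now sum (13) over the values of $t$ allowed by Lemma 7. For $e\le D_1$ we have $2B(e+1)^2\le D_1^3$. Hence the connected shapes in $\mathcal F$ with between $1$ and $D_1$ edges have total $w$-weight
$$W\le\sum_{e\ge1}z^{-e}\big(2B(e+1)^2\big)^{2/\epsilon+1}\exp(3\eta_ne)=O(1).$$

Every shape in $\mathcal F$ is a multiset of connected shapes in $\mathcal F$, and $w$ is multiplicative over components. Each component has weight at most $s^2<1$. Taking the product over the connected shapes just counted,
$$\sum_{H\in\mathcal F:\,e(H)\le D_1}w(H)\le\prod_{H}\frac1{1-w(H)}\le\exp\Big(\frac W{1-s^2}\Big)=O(1).\qquad∎$$

## References

[1] Z. Wang, N. Zhang, W. Wang, and L. Wang, "On the feasible region of efficient algorithms for attributed graph alignment," arXiv:2201.10106.

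[2] N. Zhang, W. Wang, and L. Wang, "Attributed graph alignment," arXiv:2102.00665.

[3] Z. Wang, W. Wang, and L. Wang, "Efficient algorithms for attributed graph alignment with vanishing edge correlation," COLT, 2024; arXiv:2308.09210.

[4] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," IEEE Symposium on Security and Privacy, 2008.

[5] Y. Wu, J. Xu, and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[6] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," STOC, 2023.

[7] J. Ding, H. Du, and Z. Li, "Low-degree hardness of detection for correlated Erdős–Rényi graphs," arXiv:2311.15931.

[8] J. Ding and Z. Li, "A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation," arXiv:2306.00266.

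[9] B. Barak, C.-N. Chou, Z. Lei, T. Schramm, and Y. Sheng, "(Nearly) efficient algorithms for the graph matching problem on correlated random graphs," NeurIPS, 2019.

[10] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Testing network correlation efficiently via counting trees," arXiv:2110.11816.

[11] D. Huang, A. Jiao, S. Li, and Z. Li, "Graph matching in random geometric graphs I: Efficient algorithms," arXiv:2610.16675.

[12] E. Mossel and J. Xu, "Seeded graph matching via large neighborhood statistics," arXiv:1807.10262.

[13] J. Ding, Y. Fei, and Y. Wang, "Efficiently matching random inhomogeneous graphs via degree profiles," arXiv preprint, 2023.

[14] S. Chai and M. Z. Rácz, "Efficient graph matching for correlated stochastic block models," NeurIPS, 2024.

[15] D. Huang, C. Tian, and P. Yang, "Attributed network alignment: Statistical limits and efficient algorithm," arXiv:2604.04365.

[16] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

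[17] N. Alon and S. Gutner, "Balanced families of perfect hash functions and their applications," *ACM Trans. Algorithms*, vol. 6, 2010.

[18] R. Otter, "The number of trees," *Ann. of Math.*, vol. 49, 1948.
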